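# The optimal decay of the heat equation in an expanding domain under sampled-data boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the heat equation on the interval $(0,(1+kt)^\alpha)$, with a Dirichlet control at the moving end that is held constant on periods of length $h$. Exponential stabilization by such controls is possible if and only if $\alpha\le1$. For $\alpha\le 1$ we find the optimal decay, with the sharp constant in the exponent. For $\alpha=1$ the supremum of the attainable rates is $\pi^2/(kh)^2$. For $\alpha>1$ the norm of every nonzero solution eventually stays above $\exp(-Ct^{1/(2\alpha-1)})$, and this power of $t$ can be attained at any prescribed time. The lower bounds hold for all piecewise continuous controls that change sign at an asymptotic rate of at most $1/h$.

## 1. Introduction and Main results

Once a system is known to be stabilizable, one asks how fast it can be made to decay. For the heat equation on a fixed bounded domain every exponential rate is attainable, and it does little harm to update the control only at discrete times. Karafyllis and Krstic [1] showed that boundary feedbacks can be applied with a zero-order hold if the sampling period is small. With internal control, Liu, Lin and Wang [2] obtained every decay rate for every sampling period.

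Less is known in non-cylindrical domains. Backstepping was carried over to them in [3]. Li, Tang and Gao [4] considered the interval of length $(1+kt)^\alpha$. They proved that the free system is not exponentially stable, and that a continuous-time boundary feedback gives any exponential rate when $0<\alpha\le1$. Later, Liu [5] studied the free decay in $L^\infty$. Cauvin-Vila, Ehrlacher and Hayat [6] obtained rapid and finite-time stabilization on a linearly growing interval, also in continuous time. Sampled-data control of the Stefan problem, where the interface tends to a finite position, is treated in [7]. We know of no lower bound for the decay of controlled solutions in an expanding domain.

Remark 1.2 of [4] leaves open whether the restriction $\alpha\le1$ belongs to the method or to the system. An obstruction can only exist for a restricted class of controls, because on a bounded time interval the rescaled equation has smooth coefficients and is null controllable [8]. We show that for sampled-data controls the range $\alpha\le 1$ is exact.

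Consider the system
$$
\begin{cases}
u_t-u_{xx}=0, & 0<x<l(t),\ t>0,\\
u(0,t)=0,\quad u(l(t),t)=U(t), & t>0,\\
u(x,0)=u_0(x), & 0<x<1,
\end{cases}\tag{1.1}
$$
where $l(t)=(1+kt)^\alpha$, $k,\alpha>0$ and $u_0\in L^2(0,1)$. The data are real. Controls are piecewise continuous, with finitely many jumps in each bounded interval. The solution is the sum of the weak solution for $U=0$ (see [9]) and the locally bounded solution for $u_0=0$. We write $\|u(t)\|$ for the norm in $L^2(0,l(t))$.

**Definition 1.1.** Let $h>0$. A control $U$ is *$h$-sampled* if it is constant on each interval $[nh,(n+1)h)$. Let $S_U(t)$ be the number of sign changes of $U$ in $(0,t)$. We say that $U$ has *switching rate at most $1/h$* if $\limsup_{t\to\infty}S_U(t)/t\le1/h$.

An $h$-sampled control has switching rate at most $1/h$, however its values are chosen. Put
$$
\Psi(t)=\frac{\pi^2(1+kt)^{3-2\alpha}}{(3-2\alpha)k^3h^2}\quad(0<\alpha\le1),\qquad \beta=\frac1{2\alpha-1}\quad(\alpha\ge1).
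$$

**Theorem 1.1.** *Let $U$ have switching rate at most $1/h$, and let $u\not\equiv0$ solve (1.1).*

1. *If $\alpha\le1$ and $\varepsilon>0$, then $\|u(t)\|\ge e^{-(1+\varepsilon)\Psi(t)}$ for all large $t$.*
2. *If $\alpha>1$, then $\|u(t)\|\ge e^{-C_0t^\beta}$ for all large $t$, where $C_0$ depends only on $\alpha,k,h$.*

There is no assumption on the size of $U$, on its causality, or on the sign of $u_0$. The next two theorems show that these bounds are sharp.

**Theorem 1.2.** *Let $\alpha\le1$, $h>0$ and $0<\varepsilon<1$. There are $p_n\in L^2(0,l(nh))$ and $C>0$ such that, under the feedback*
$$
U(t)=\int_0^{l(nh)}p_n(x)u(x,nh)\,dx,\qquad nh\le t<(n+1)h,
$$
*every solution satisfies $\|u(t)\|+|U(t)|\le Ce^{-(1-\varepsilon)\Psi(t)}\|u_0\|$ for all $t\ge0$.*

**Theorem 1.3.** *Let $\alpha>1$ and $h>0$. There are $c,C>0$ such that, for each $u_0$ and each $T>0$, some $h$-sampled control gives $\|u(T)\|\le Ce^{-cT^\beta}\|u_0\|$. For each $u_0$ there is also a single $h$-sampled control with $\|u(T_j)\|\le e^{-cT_j^\beta}$ along a sequence $T_j\to\infty$.*

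Theorems 1.1 and 1.2 give the following classification.

**Corollary 1.1.** *Fix $h>0$ and allow all $h$-sampled feedbacks, linear or not. If $\alpha<1$, every exponential rate is attainable. If $\alpha=1$, the supremum of the attainable rates is $\pi^2/(kh)^2$. If $\alpha>1$, no nonzero solution decays exponentially.*

**Remark 1.1.** The threshold has a simple heuristic explanation. At time $t$ about $\sqrt\lambda\,l(t)/\pi$ eigenvalues lie below $\lambda$, while the controller has chosen only $t/h$ numbers. For $\alpha=1$, the inequality $k\sqrt\lambda<\pi/h$ is also the Nyquist condition for the boundary trace of $e^{-\lambda t}\sin(\sqrt\lambda x)$.

**Remark 1.2.** The proofs compare $u$ with exact solutions that gain zeros through the moving boundary at a prescribed rate and never lose one. They use Sturm's theory of zeros (see [10]). Lemma 2.2 adapts the improvement theorem of Smith and Pinkus for Descartes systems ([11], [12, Section 3.2]). A related link between sign changes and missing low frequencies was proved by Eremenko and Novikov [13] for Fourier integrals. The contour used for Lemma 2.3 is modelled on Biane's subordination map [14].

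Section 2 proves Theorem 1.1, and Section 3 proves Theorems 1.2 and 1.3. The proofs of two lemmas are placed in the Appendix.

## 2. The lower bound for (1.1)

Fix $0\le t_0<T$. Since $l$ is increasing, an initial value at time $t_0$ and a control on $(t_0,T)$ can be joined into one function on $(0,l(T))$:
$$
f(x)=u(x,t_0)\quad(x<l(t_0)),\qquad f(l(t))=U(t)\quad(t_0<t<T).
$$
A piecewise continuous $f$ is called a *datum*, and $u_f$ denotes its solution. Values at finitely many points are ignored. The datum is *regular* if $[t_0,T]$ splits into finitely many intervals on each of which $U$ is real analytic up to the endpoints.

A function has the *pattern* $(\pm,m)$ if it takes the signs $\pm,\mp,\pm,\dots$ at $m+1$ increasing points of continuity. Its number of sign changes is the supremum of such $m$.

**Lemma 2.1.**

(a) *Every pattern of $u_f(\cdot,T)$ is a pattern of $f$.*

(b) *If $f\ne0$ is regular and has $m$ sign changes, then $u_f(\cdot,T)$ has at most $m$ zeros in $(0,l(T))$, counted with multiplicity.*

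(c) *If $f$ has at most $m$ sign changes and $u_f(\cdot,T)$ has the pattern $(+,m)$, then $\partial_xu_f(0,t)\ge0$ for $t_0<t<T$.*

(d) *If $U=0$ on $(t_1,t_2)$ and $u(t_1)\neq0$, then $\log\|u(t)\|$ is finite, nonincreasing and convex on $[t_1,t_2]$.*

These facts are essentially classical. They are proved in the Appendix.

Write $f\prec g$ if $\sup\operatorname{supp}f\le\inf\operatorname{supp}g$. A *chain* is a list $f_0\prec\dots\prec f_N$ of regular, nonnegative, nonzero data. Fix nodes $0<x_1<\dots<x_N<l(T)$. Some nontrivial combination $f$ of the chain satisfies $u_f(x_i,T)=0$ for all $i$. By (b), the coefficients of every such combination are nonzero and alternate in sign. So $f$ is unique up to a factor, and we normalize it as
$$
f=f_0+\sum_{j=1}^N(-1)^jc_jf_j,\qquad c_j>0 .
$$
We call $u_f$ the *interpolant* of the chain. With $x_0=0$ and $x_{N+1}=l(T)$, Lemma 2.1 gives
$$
(-1)^iu_f(\cdot,T)>0\ \text{ on }(x_i,x_{i+1}),\qquad \partial_xu_f(0,\cdot)\ge0. \tag{2.1}
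$$
The next lemma says that earlier inputs give a smaller interpolant.

**Lemma 2.2.** *Let $(f_j)_{j=0}^N$ and $(g_j)_{j=0}^N$ be chains with $f_0\le g_0$ and $f_j\prec g_j$ for $j\ge1$. Their interpolants $u$ and $v$ at the same nodes satisfy*
$$
|u(\cdot,T)|\le|v(\cdot,T)|,\qquad 0\le u_x(0,t)\le v_x(0,t)\quad(t_0<t<T).
$$

**Proof of Lemma 2.2:** Let $u^j$ be the interpolant of $(f_0,\dots,f_j,g_{j+1},\dots,g_N)$, so that $u^N=u$. For $j\ge1$ the difference $u^{j-1}-u^j$ vanishes at the nodes. Its datum is a combination of the chain
$$
(f_1,\dots,f_j,g_j,\dots,g_N),
$$
which has $N+1$ members. Counting from zero, $g_j$ has position $j$ in this chain, and its coefficient has the sign $(-1)^j$. Hence $u^{j-1}-u^j$ is a positive multiple of an interpolant. Also $v-u^0$ is zero or is the interpolant of $(g_0-f_0,g_1,\dots,g_N)$. Adding these differences and using (2.1) proves the lemma. $\Box$

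We now construct the solutions used for comparison. Let $\mathbb H=\{\operatorname{Re}y>0\}$. A *symbol* is a holomorphic map $q:\mathbb H\to\mathbb H$, real on $(0,\infty)$, such that
$$
|\arg q|\le\gamma\pi/2,\qquad |y^2q''(y)|\le K|q(y)|
$$
for some $0<\gamma<1$ and $K>0$.

**Lemma 2.3.** *Let $q$ be a symbol. For $x\in\mathbb R$ and $s>0$, the equation $y=2sq(y)-ix$ has a unique solution $y(x,s)\in\mathbb H$, and $y(0,s)$ is real. Put $\xi=q(y)$. For $x\ge0$,*
$$
\operatorname{Im}y\le-x/2,\qquad 4s\operatorname{Im}\xi\le x. \tag{2.2}
$$
*There are an analytic solution $Z$ of $Z_s=Z_{xx}$ and constants $\Lambda,C$, depending only on $\gamma,K$, with the following property. If $|y\xi|\ge\Lambda$ on $\mathbb R\times[\tau,\infty)$, then on this set $Z\ne0$, $Z(0,s)>0$ and*
$$
|Z_x/Z-i\xi|\le C/|y|,\qquad |Z_s/Z+\xi^2|\le C/s. \tag{2.3}
$$

The proof is in the Appendix. From now on $s=t+\tau$ with $\tau\ge1/k$. We only use symbols for which either $\alpha\ge1$, or $\operatorname{Im}q(y)\le0$ whenever $\operatorname{Im}y\le0$. In both cases (2.2) gives $4\operatorname{Im}\xi\le l'(t)$ at $x=l(t)$; in the first case we use $sl'\ge l$. Set
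$$
E=\min\Big\{\inf_{x\in\mathbb R,\,s\ge\tau}|y\xi|,\ \ \inf_{t\ge0}\,s\,l'(t)\,|\xi(l(t),s)|\Big\}.
$$
When $E\ge\Lambda$, write $Z(x,t+\tau)/Z(0,\tau)=Pe^{i\theta}$ with $P>0$ and $\theta(0,t)=0$. Then $W=P\sin\theta$ solves the heat equation and vanishes at $x=0$. By (2.3),
$$
\theta_x=\big(1+O(E^{-1})\big)\operatorname{Re}\xi,\qquad \frac d{dt}\theta(l(t),t)\ge\Big(\frac12-O(E^{-1})\Big)l'\operatorname{Re}\xi . \tag{2.4}
$$
Both derivatives are positive when $E$ is large in terms of $\gamma,K$. In that case we call $W$ a *wave*. Integrating (2.3), we get for $0\le x\le l(t)$
$$
\log P(x,t)=-\int_\tau^{t+\tau}\xi(0,s')^2ds'-\int_0^x\operatorname{Im}\xi(x',s)\,dx'+O(\log(2+t)). \tag{2.5}
$$
The constant in the error term depends only on $\gamma,K,\alpha,k$.

Suppose $N\pi<\theta(l(T),T)\le(N+1)\pi$. The phase $\theta$ increases along the datum of $W$. So this datum is $\sum_{j=0}^N(-1)^jw_j$, where $w_j$ equals $|W|$ on the part where $j\pi<\theta<(j+1)\pi$ and vanishes elsewhere. The phase also increases along $t=T$, so $W(\cdot,T)$ has exactly $N$ zeros. Thus *a wave is the interpolant of its own chain $(w_j)$*.

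We record two estimates for $y$ and $\xi$. Since $\operatorname{Re}y=2s\operatorname{Re}\xi$, we have $cs|\xi|\le|y|\le|x|+2s|\xi|$. Suppose that $|q(y)|\ge B|y|^{r-1}$ on $\mathbb H$, with $0<r<2$. Then
$$
|y|^{2-r}\ge cBs. \tag{2.6}
$$
If also $r\le1$ and $0\le x\le l$, then either $|y|\le2l$ or $|y|\le4s|\xi|$, and so
$$
|\xi|\ge c\min\big\{Bl^{r-1},\ B^{1/(2-r)}s^{(r-1)/(2-r)}\big\}. \tag{2.7}
$$

**Proof of Theorem 1.1:**

**(1) Reduction to the choice of a wave.** There is an open interval of times at which $u(\cdot,t)$ has finitely many zeros. If $U\not\equiv0$, take an interval where $U$ is continuous and nonzero, and use that $u(\cdot,t)$ is analytic on $[0,l(t))$. If $U\equiv0$, rescale to a fixed interval. By [10], a nontrivial solution of a linear one-dimensional parabolic equation with smooth coefficients and zero Dirichlet data has finitely many zeros at each positive time.

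The flux $u_x(0,t)$ cannot vanish on this whole interval, for then all $x$-derivatives of $u$ would vanish at $x=0$. After a change of sign we may therefore fix $t_0>0$ such that $u(\cdot,t_0)$ has $m<\infty$ sign changes and $u(x,t_0)\ge cx$ on some interval $[0,d]\subset[0,1)$.

Fix $\varepsilon>0$, taking $\varepsilon=1$ if $\alpha>1$. Choose $M$ with
$$
m+2+S_U(t+1)<M+(1+\varepsilon)t/h\qquad(t\ge0).
$$
Suppose that a wave satisfies
$$
\theta(d,t_0)\ge\pi M,\qquad \theta(l(t),t)\ge\pi\big(M+(1+\varepsilon)t/h\big)\quad(t\ge t_0). \tag{2.8}
$$
Choose $\eta>0$ with $\eta|W(\cdot,t_0)|\le u(\cdot,t_0)$ on $[0,d]$. We claim that for every $T>t_0$
$$
\|u(T)\|^2\ge\frac\pi2\,\eta^2\,\frac{\min P(\cdot,T)^2}{\max\theta_x(\cdot,T)}, \tag{2.9}
$$
where the extrema are taken over $[0,l(T)]$.

Write the datum of $u$ as $\sum_{j=0}^n(-1)^jg_j$, with nonnegative, nonzero $g_0\prec\dots\prec g_n$. Then $\eta w_0\le g_0$. Since $n\le m+1+S_U(T)$, (2.8) gives $n<N$.

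Let $j\ge1$. If the support of $g_j$ starts in $[d,l(t_0))$, then $j\le m$. If it starts at $l(t)$ with $t\ge t_0$, then $j\le m+1+S_U(t+1)$. In both cases $\theta>(j+1)\pi$ at the starting point. Hence $w_j\prec g_j$.

Let $J_i=\{x:i\pi<\theta(x,T)<(i+1)\pi\}\subset(0,l(T))$. If $|u(\cdot,T)|\ge\eta|W(\cdot,T)|$ on all of $J_i$ for some $i<N$, then (2.9) follows by integrating over $J_i$. Otherwise there are points $z_i\in J_i$, $0\le i\le N$, with
$$
(-1)^iW(z_i,T)>0\quad(i\le N),\qquad |u(z_i,T)|<\eta|W(z_i,T)|\quad(i<N). \tag{2.10}
$$

We perturb the data slightly. On the moving boundary, replace each $g_j$ by a uniformly close step function between $0$ and $g_j$. Then set the controls of both $u$ and $W$ equal to zero on a short final time interval. For a small perturbation the strict inequalities (2.10) persist and all $g_j,w_j$ remain nonzero. We keep the same names for the perturbed objects. Complete $g_0,\dots,g_n$ to a chain by adding $g_{n+1},\dots,g_N$ supported in the final interval. Now $w_j\prec g_j$ for all $1\le j\le N$.

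Take as nodes one zero of $W(\cdot,T)$ in each interval $(z_{i-1},z_i)$. Then $\eta W$ is the interpolant of $(\eta w_j)$. Let $v$ be the interpolant of $(g_j)$. By Lemma 2.2 and (2.10),
$$
(-1)^i(v-u)(z_i,T)>0,\qquad 0\le i\le N-1.
$$
The datum of $v-u$ is a combination of the $N$ functions $g_1,\dots,g_N$. By Lemma 2.1(a) it has the pattern $(+,N-1)$, so its coefficient of $g_N$ has the sign $(-1)^{N-1}$. But $g_N$ does not occur in $u$, and its coefficient in $v$ has the sign $(-1)^N$. This contradiction proves (2.9).

**(2) The case $\alpha<1$.** Put $\nu=(1-\alpha)/(2-\alpha)$ and
$$
q(y)=2^{-\nu}\kappa^{1-\nu}y^\nu,\qquad \kappa=\frac{(1+3\varepsilon)\pi}{hk^\alpha}.
$$
By (2.6), $|y|\ge cs^{2-\alpha}$, while $l(t)\le(ks)^\alpha$. Thus $y(1+o(1))=2sq(y)$, which gives
$$
\xi=(\kappa+o(1))s^{1-\alpha}\quad\text{as }s\to\infty,\text{ uniformly for }0\le x\le l(t). \tag{2.11}
$$
Since $sl'\ge cs^\alpha$, we have $E\to\infty$ as $\tau\to\infty$. For large $\tau$ we obtain a wave with $\theta_x\ge(1+2\varepsilon)\pi s^{1-\alpha}/(hk^\alpha)$. Hence
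$$
\theta(d,t_0)\ge c\tau^{1-\alpha},\qquad\theta(l(t),t)\ge\max\{(1+2\varepsilon)\pi t/h,\ c\tau^{1-\alpha}\}.
$$
Fix $\tau$ so large that (2.8) holds. By (2.5) and (2.11),
$$
\log P(x,T)=-\big((1+3\varepsilon)^2+o(1)\big)\Psi(T).
$$
The derivative $\theta_x$ grows only polynomially and $\varepsilon$ is arbitrary, so (2.9) proves the assertion.

**(3) The case $\alpha\ge1$.** Here the wave depends on $T\ge1$. Put $\rho=1/\alpha$, $\tau=1/k$ and $R=T^{1/(2-\rho)}$, so that $R^\rho=T^\beta$. For $0<r\le1$ let
$$
q_r(y)=\frac d{dy}\Big[y^r\Big(1+\frac yR\Big)^{1-r}\Big]=\Big(\frac1y+\frac1R\Big)^{1-r}\,\frac{r+y/R}{1+y/R}.
$$
Note that $q_1=1$. The first factor has argument at most $(1-r)\pi/2$ in absolute value. The second lies in the disc with diameter $[r,1]$. Their arguments have opposite signs. Together with logarithmic differentiation, this shows that $q_r$ is a symbol whose constants depend only on $r$.

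For $|y|\ge2R$ we have $q_r=R^{r-1}(1+O(R^2/|y|^2))$. Consequently, on $\mathbb H$,
$$
|q_r|\asymp|y|^{r-1}+R^{r-1},\qquad |\operatorname{Im}q_r|\le C\min\{|y|^{r-1},\,R^{r+1}|y|^{-2}\}. \tag{2.12}
$$

Take $q=aq_\rho+Aq_{\rho/2}$ with $a>0$ and $A\ge1$. This is a symbol with constants depending only on $\rho$. We choose $a$, independently of $A$ and $R$, so that
$$
l(t)\operatorname{Re}\xi\ge(1+3\varepsilon)\pi t/h\qquad(0\le x\le l(t)).
$$
If $\alpha=1$, take $a=(1+3\varepsilon)\pi/(kh)$. In general $s\le l/k$ and $1/(2-r)\ge r$, so (2.7) gives
$$
l|\xi|\ge c\min\{B,B^{1/(2-r)}\}\,l^r .
$$
With $r=\rho$ we have $l^\rho=1+kt$. Hence a large $a=a(\alpha,k,h)$ works when $\alpha>1$.

The same estimate with $r=\rho/2$ gives $l\operatorname{Re}\xi\ge cA^{1/2}$. Together with (2.6), it shows that $E\to\infty$ as $A\to\infty$, uniformly in $R$. Fix $A$, independently of $T$, so large that we have a wave satisfying (2.8) and $|y|\ge\max\{1,s^{1/2}\}$. By (2.12), $\xi$ is then bounded uniformly in $T$. So $\theta_x$ is uniformly bounded, and by (2.3) the number $\eta$ can be chosen independently of $T$.

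It remains to estimate the two integrals in (2.5). Since $|y|\ge x/2$, (2.12) gives $\int_0^\infty|\operatorname{Im}q_r(y)|\,dx\le CR^r$. The second integral is therefore $o(T)$ if $\alpha=1$, and at most $(Ca+o(1))T^\beta$ if $\alpha>1$.

At $x=0$ we have $y=2s\xi$ and $q_{\rho/2}/q_\rho\le C(y^{-\rho/2}+R^{-\rho/2})$. So there is $s_1$ such that $\xi\le(1+\varepsilon)a\,q_\rho(2s\xi)$ whenever $s,T\ge s_1$. If $\alpha=1$, this reads $\xi\le(1+\varepsilon)a$. If $\alpha>1$, it gives $\xi^2\le C_1(s^{\beta-1}+T^{\beta-1})$ with $C_1=C_1(\alpha,k,h)$. The range $s\le s_1$ contributes $O(1)$. Thus
$$
-\log P(x,T)\le
\begin{cases}
\big((1+\varepsilon)^2(1+3\varepsilon)^2+o(1)\big)\Psi(T),&\alpha=1,\\
\big(C_2(\alpha,k,h)+o(1)\big)T^\beta,&\alpha>1.
\end{cases}
$$
Now (2.9) completes the proof. $\Box$

## 3. Sampled-data stabilization

This section proves Theorems 1.2 and 1.3. To obtain a feedback we must be able to start at any sampling time. So let $n_0\ge0$ and $\|u(n_0h)\|\le1$. We use the zero control until $t_0=(n_0+1)h$ and put $t_j=t_0+jh$. Constants may depend on $n_0$, but not on the initial state or on the horizon $T$.

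**Step 1. A wave that oscillates more slowly than the sampling**

Given $0<\delta<1$, we construct a wave with
$$
\theta(l(t_j),t_j)\le\pi j\qquad(j\ge1) \tag{3.1}
$$
and, for $0\le x\le l(t)$,
$$
|W|+|W_x|\le
\begin{cases}
Ce^{-(1-\delta)\Psi(t)},&\alpha\le1,\\
Ce^{-ct^\beta},&\alpha>1,
\end{cases}\tag{3.2}
$$
where $c>0$ is independent of $n_0$.

Let $\alpha>1$. Take $q=Ay^{\rho-1}$ with $\rho=1/\alpha$ and $A=\pi/(8\alpha kh)$. We have $l'l^{\rho-1}=\alpha k$ and $l'\ge k$. So (2.6) and (2.7) show that $E\to\infty$ and $\sup|\xi|\to0$ as $\tau\to\infty$. For large $\tau$, (2.2) and (2.4) give $\theta_x\le2|\xi|\le4Ax^{\rho-1}$, whence
$$
\theta(l(t),t)\le\frac{\pi(1+kt)}{2kh}.
$$
This proves (3.1) for $j\ge j_0$, with $j_0$ independent of $\tau$. A larger $\tau$ takes care of $j<j_0$. Finally $\operatorname{Im}\xi\ge0$ and $\xi(0,s)^2=c's^{\beta-1}$ with $c'=c'(\alpha,k,h)$. So (2.5) gives (3.2).

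Let $\alpha\le1$. With $\nu=(1-\alpha)/(2-\alpha)<1/2$, take
$$
q(y)=a+2^{-\nu}\kappa^{1-\nu}y^\nu\Big(\frac y{y+R}\Big)^{1/2},\qquad\kappa=\frac{(1-\delta/4)\pi}{hk^\alpha}.
$$
For $a,R>0$ this is a symbol with constants depending only on $\alpha$, and $\operatorname{Im}q\le0$ when $\operatorname{Im}y\le0$. We choose $a$, $\tau$ and $R$ in this order.

First take $a$ so small that $(\kappa+a)k^\alpha<\pi/h$ and $4a\,l(t_j)\le\pi j$ for all $j\ge1$. Choose $0<\delta'<1$ with $(1+\delta')(\kappa+a)k^\alpha<\pi/h$.

Since $|\xi|\ge a$ and $|y|\ge2sa$, we have $E\to\infty$ as $\tau\to\infty$, uniformly in $R$. Fix $\tau$ so that we have a wave with $\theta_x\le(1+\delta')|\xi|$.

For $0\le x\le l(t)$,
$$
|\xi|\le a+2^{-\nu}\kappa^{1-\nu}\big(l(t)+2s|\xi|\big)^\nu .
$$
Hence $|\xi|\le(\kappa+a+o(1))t^{1-\alpha}$ as $t\to\infty$, uniformly in $R$. This proves (3.1) for $j\ge j_0$, with $j_0$ independent of $R$. For $t\le t_{j_0}$ the same inequality bounds $y$ independently of $R$. So for large $R$ we have $|\xi|\le2a$ there, and (3.1) holds for all $j$.

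Fix such an $R$. As $t\to\infty$ we have $|y|\ge2sa\to\infty$. If $\alpha<1$, we obtain (2.11) as before. If $\alpha=1$, then $\xi\to\kappa+a$ uniformly. In both cases (2.5) gives (3.2).

**Step 2. The control for a finite horizon**

By parabolic smoothing, $|u(x,t_0)|\le Cx$. Since $\theta(l(t_0),t_0)<\pi$, we also have $W(x,t_0)\ge cx$ on $[0,l(t_0)]$. After multiplying $W$ by a constant, $|u(\cdot,t_0)|\le W(\cdot,t_0)$. By linearity we may treat the positive and negative parts of $u(\cdot,t_0)$ separately. So assume that $u(\cdot,t_0)$ is nonnegative and nonzero.

Let $T>t_0$, and let $w_0,\dots,w_N$ be the chain of $W$. Let $f_0$ be the datum consisting of $u(\cdot,t_0)$ and the zero control. Let $f_j$ be the unit control on $[t_{j-1},t_j)$. Then $f_0\le w_0$, and (3.1) says that $f_j\prec w_j$.

Continue $u$ as the interpolant of $(f_j)_{j=0}^N$ at the zeros of $W(\cdot,T)$. Its control is $h$-sampled. It has the sign $(-1)^j$ on $[t_{j-1},t_j)$ for $1\le j\le N$ and vanishes afterwards. By Lemma 2.2,
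$$
|u(\cdot,T)|\le|W(\cdot,T)|,\qquad0\le u_x(0,t)\le W_x(0,t)\quad(t_0<t<T). \tag{3.3}
$$

**Proof of Theorem 1.3:** For $T\le h$ use the zero control. For $T>h$ the first assertion follows from (3.2) and (3.3) with $n_0=0$, after decreasing $c$. For the second, repeat the construction on consecutive intervals $[T_j,T_{j+1}]$ with endpoints in $h\mathbb N$. The exponent $c$ does not depend on the starting time. After halving $c$, a sufficiently large $T_{j+1}$ absorbs the constant $C$ and the factor $\|u(T_j)\|$. $\Box$

In the remaining steps $\alpha\le1$ and $0<\varepsilon<1/4$. We need bounds at intermediate times that do not depend on $T$.

**Step 3. The estimate of the control**

**Lemma 3.1.** *There are $\sigma\in(1-\varepsilon,1)$, $\delta\in(0,\varepsilon)$ and a smooth real solution of $\phi_t+\phi_{xx}=0$ on $\{0\le x\le l(t),\ t\ge t_0\}$ such that*
$$
\phi(l(t),t)=0,\qquad\phi_x(l(t),t)=G(t):=e^{\sigma\Psi(t)}\sin\frac{\pi(t-t_0)}h,\qquad|\phi|\le Ce^{(1-2\delta)\Psi(t)}.
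$$

**Proof of Lemma 3.1:** In the variables $z=l(t)-x$ and $t$, the problem is
$$
\phi_{zz}+l'\phi_z+\phi_t=0,\qquad\phi|_{z=0}=0,\qquad\phi_z|_{z=0}=-G.
$$

Let $\alpha=1$, so that $\Psi'=\pi^2/(kh)^2$. For small $b>0$ put
$$
\omega=\frac\pi{h(k+2b)},\qquad\zeta=b-i\omega,\qquad p=-\zeta^2-k\zeta=\omega^2-b^2-kb+\frac{i\pi}h .
$$
Take $\sigma=\operatorname{Re}p/\Psi'$, which tends to $1$ from below as $b\to0$. For a suitable complex constant $D$, the function
$$
\phi=\operatorname{Im}\big[De^{pt}(e^{\zeta z}-e^{-(k+\zeta)z})\big]
$$
solves the problem. Since $0\le z\le1+kt$, it satisfies $|\phi|\le Ce^{(\omega^2-b^2)t}$. As $\omega^2<\Psi'$, this is the required bound.

Let $\alpha<1$, and take any $\sigma\in(1-\varepsilon,1)$. With $I=\int_0^z$, put
$$
\phi=-I\sum_{n\ge0}\big(-l'I-\partial_tI^2\big)^nG .
$$
The functions $G$ and $l'$ are holomorphic for $\operatorname{Re}t>-1/k$. On the disc with centre $t$ and radius $r=l(t)/(2k)$ we have $|l'|\le C$ and
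$$
|G|\le G^*:=\exp\Big(\sigma\Psi(t)+\frac{C\Psi(t)l(t)}{1+kt}+Cl(t)\Big)=e^{(\sigma+o(1))\Psi(t)} .
$$
The sum contains $\binom{i+j}j$ products with $i$ factors $l'I$ and $j$ factors $\partial_tI^2$. Apply Cauchy's inequality $j$ times, reducing the radius by $r/j$ each time. These products contribute at most
$$
\binom{i+j}jG^*C^i\Big(\frac jr\Big)^j\frac{z^{i+2j}}{(i+2j)!}\le G^*\,\frac{(Cz)^i}{i!}\,\frac{(z^2/r)^j}{j!}.
$$
The same argument gives locally uniform convergence for complex $z$ and $t$, so the series solves the problem. It satisfies $|\phi|\le l\,e^{Cl}G^*=e^{(\sigma+o(1))\Psi(t)}$. $\Box$

Use the wave of Step 1 with this $\delta$. Between sampling times,
$$
\frac d{dt}\int_0^{l(t)}u\phi\,dx=-U(t)G(t)-u_x(0,t)\phi(0,t).
$$
Because the control alternates in sign, $-UG=|UG|$. By (3.2), (3.3) and Lemma 3.1,
$$
\int_{t_0}^T|UG|\,dt=\Big[\int_0^{l(t)}u\phi\,dx\Big]_{t_0}^T+\int_{t_0}^Tu_x(0,t)\phi(0,t)\,dt\le C .
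$$
Restricting the integral to one sampling interval gives
$$
|U(t_j)|\le Ce^{-\sigma\Psi(t_j)}\qquad(j\ge0). \tag{3.4}
$$

**Step 4. The estimate of the state**

Let $T$ be a sampling time. Put
$$
m_n=\|u(t_n)\|,\qquad\chi_n=(1-\varepsilon)\Psi(t_n)-\log(1+kt_n),\qquad M=\max_{t_0\le t_n\le T}m_ne^{\chi_n}.
$$
If the maximum is attained at $t_0$ or at $T$, then $M\le C$ by (3.2) and (3.3).

Suppose it is attained at an interior index $n$. Compare $u$ on $[t_{n-1},t_{n+1}]$ with the uncontrolled solution starting from $u(t_{n-1})$. By the maximum principle, the norm of their difference is at most
$$
e_n=l(t_{n+1})^{1/2}\max\{|U(t_{n-1})|,|U(t_n)|\}.
$$
Lemma 2.1(d) then gives $m_n\le e_n+\sqrt{m_{n-1}(m_{n+1}+e_n)}$.

Since $\Psi$ is convex, $D_n=\chi_{n-1}-2\chi_n+\chi_{n+1}\ge c/n^2$. With $\eta_n=e_n(e^{\chi_n}+e^{\chi_{n+1}})$, we obtain
$$
M\le\eta_n+e^{-D_n/2}\sqrt{M(M+\eta_n)}\le e^{-D_n/2}M+2\eta_n .
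$$
Thus $M\le Cn^2\eta_n$. By (3.4), the numbers $\eta_n$ decay at least exponentially, because $\sigma>1-\varepsilon$ and $\Psi(t+2h)/\Psi(t)\to1$. So $M\le C$ in all cases.

Now let $T\to\infty$. By (3.4) and a diagonal argument, the controls converge on every sampling interval along a subsequence. For every initial state at time $n_0h$ we have therefore found an $h$-sampled control with
$$
\|u(jh)\|+|U(jh)|\le C(n_0)\,e^{-(1-2\varepsilon)\Psi(jh)}\|u(n_0h)\|\qquad(j\ge n_0). \tag{3.5}
$$

**Step 5. The feedback law**

**Proof of Theorem 1.2:** We use the standard linear-quadratic argument. Let $X_n$ be the space of sampled trajectories $(u(jh),U(jh))_{j\ge n}$ for which
$$
\sum_{j\ge n}e^{2(1-3\varepsilon)\Psi(jh)}\big(\|u(jh)\|^2+U(jh)^2\big)<\infty .
$$
With this sum as squared norm, $X_n$ is a Hilbert space. The map sending a trajectory to $u(nh)$ is bounded, and by (3.5) it is onto $L^2(0,l(nh))$. Hence each state has a unique trajectory of least norm, which depends linearly and continuously on the state. Its first control value has the form $\int p_n(x)u(x,nh)\,dx$ with $p_n\in L^2(0,l(nh))$.

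The tail of a least-norm trajectory is again of least norm. So the feedback with kernels $p_n$ generates the least-norm trajectory in $X_0$, and
$$
\|u(nh)\|+|U(nh)|\le Ce^{-(1-3\varepsilon)\Psi(nh)}\|u_0\|.
$$
For $nh\le t<(n+1)h$ we have $\|u(t)\|\le\|u(nh)\|+l(t)^{1/2}|U(nh)|$. This proves the theorem with $4\varepsilon$ in place of $\varepsilon$. $\Box$

**Remark 3.1.** Theorem 1.1 also restricts continuous-time feedbacks. Suppose a piecewise continuous control gives a solution $u\not\equiv0$ with $\|u(t)\|\le Ce^{-\lambda t}$, $\lambda>0$. Then $\limsup S_U(t)/t\ge k\sqrt\lambda/\pi$ if $\alpha=1$, and $\limsup S_U(t)/t=\infty$ if $\alpha>1$.

**Remark 3.2.** For $\alpha=1$ we do not decide whether the rate $\pi^2/(kh)^2$ itself is attained. For $\alpha>1$ the power $\beta$ is sharp, but we do not find the best constant, nor a single control achieving this power at all times. We also do not estimate the growth of the kernels $p_n$.

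## 4. Appendix

**Proof of Lemma 2.1:**

(a) First let $f$ be continuous with $f(0)=0$. Then $u=u_f$ is continuous on the closed region $\{0\le x\le l(t),\ t_0\le t\le T\}$. Suppose that $u(\cdot,T)$ has alternating signs $\epsilon_i$ at $z_0<\dots<z_m$.

By the maximum principle, the component of $\{\epsilon_iu>0\}$ containing $(z_i,T)$ reaches the initial segment or the moving boundary. Join $(z_i,T)$ to such a point by a path in this component. Consecutive paths are disjoint, since $u$ has opposite signs on them. By the Jordan curve theorem their endpoints occur in the same order as the $z_i$. So $f$ has the same pattern.

For general $f$, multiply by continuous cutoffs with values in $[0,1]$ that vanish near $0$ and near the jumps. This creates no new pattern, and the solutions converge at each $(z_i,T)$ as the cutoffs tend to $1$.

(d) The solution is smooth up to the boundary for $t_1<t<t_2$. Let $H=\|u\|^2$. Using $u_t=-l'u_x$ at $x=l(t)$, we get
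$$
H'=2\int uu_{xx}\,dx=-2\|u_x\|^2,\qquad H''=4\|u_{xx}\|^2+2l'\,u_x(l(t),t)^2 .
$$
Hence $H'^2\le HH''$, and $\log H$ is convex as long as $H>0$. A convex function cannot tend to $-\infty$ in finite time, so $H$ stays positive.

(b) Suppose first that $u(\cdot,T)\equiv0$. Let $[t_1,T]$ be the last interval on which $U$ is analytic. The solution is smooth up to the boundary for $t_1<t\le T$, and by the equation all its derivatives vanish at $t=T$. So $U$ vanishes to infinite order at $T$, and hence on $[t_1,T]$. By (d), $u(t_1)=0$. Repeating this gives $f=0$, a contradiction.

Thus the analytic function $u(\cdot,T)$ has only zeros of finite order. At a zero $x_*$ of order $n$, Taylor's formula and the equation give
$$
u(x_*+2\sqrt\epsilon\,z,\ T-\epsilon)=c\,\epsilon^{n/2}\big(H_n(z)+o(1)\big),\qquad c\ne0,
$$
as $\epsilon\downarrow0$. Here $H_n$ is the Hermite polynomial, which has $n$ simple real zeros. So $u(\cdot,T-\epsilon)$ changes sign at least $n$ times near $x_*$. Apply this to any finite set of zeros, and use (a) at time $T-\epsilon$.

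(c) Restart the solution at time $t$. By (a), the new datum has the pattern $(+,m)$. If $u_x(0,t)<0$, it also has the pattern $(-,m+1)$. Apply (a) on $(t_0,t)$ to the part of this pattern lying in $(0,l(t))$, and keep the other points. Then $f$ has the pattern $(-,m+1)$, which is impossible. $\Box$

**Proof of Lemma 2.3:** The function $F=q^{1/\gamma}$ has nonnegative real part. The Schwarz–Pick inequality $|F'|\le\operatorname{Re}F/\operatorname{Re}y$ gives
$$
|q'|\le\frac{\gamma|q|\cos(\arg F)}{\operatorname{Re}y}\le\frac{\gamma\operatorname{Re}q}{\operatorname{Re}y}.
$$
So $y\mapsto2sq(y)-ix$ contracts the hyperbolic metric of $\mathbb H$ by the factor $\gamma$. It has a unique fixed point, and $y(-x,s)=\overline{y(x,s)}$.

At the fixed point $\operatorname{Re}y=2s\operatorname{Re}\xi$. Hence $|2sq'(y)|\le\gamma$ and $s|\xi|\le C|y|$. The function $y$ is therefore smooth. With $\mu=(1-2sq'(y))^{-1}$ we have
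$$
y_x=-i\mu,\qquad y_s=2\xi\mu,\qquad\operatorname{Re}\mu\ge\tfrac12,\qquad|\mu|\le(1-\gamma)^{-1}.
$$
Integrating $y_x$ and using $\operatorname{Im}y=2s\operatorname{Im}\xi-x$ proves (2.2). From $\mu_x=2sq''y_x\mu^2$ and $\mu_s=(2q'+2sq''y_s)\mu^2$ we get
$$
|\mu_x|\le C/|y|,\qquad|\mu_s|\le C/s. \tag{4.1}
$$

Let $Q$ be a primitive of $q$ that is real on $(0,\infty)$. Put
$$
\Phi(\zeta;x,s)=\frac{(\zeta+ix)^2}{4s}-Q(\zeta),\qquad Z(x,s)=\frac i{\sqrt s}\int_{\mathcal C_s}e^{\Phi(\zeta;x,s)}\,d\zeta,
$$
where $\mathcal C_s$ is the curve $\zeta=y(x',s)$, $x'\in\mathbb R$. Along this curve,
$$
\frac{d\Phi}{dx'}=-\frac{(x'-x)\,\mu(x',s)}{2s}. \tag{4.2}
$$
So the integrand has Gaussian decay in $x'$. Since $|\zeta|=O(1+|x'|)$, this decay persists under small complex changes of $(x,s)$ in $\Phi$, locally uniformly in the parameter of the curve. By Cauchy's theorem the contour can be frozen locally. For fixed $\zeta$, the function $s^{-1/2}e^\Phi$ is a multiple of a translated heat kernel. Hence $Z$ is analytic and solves the heat equation.

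By (4.2), $Z=e^{\Phi_*}B$, where $\Phi_*=\Phi(y(x,s);x,s)$ and
$$
B(x,s)=\int_{\mathbb R}\exp\Big(-\frac12\int_0^vw\,\mu(x+\sqrt s\,w,s)\,dw\Big)\,\mu(x+\sqrt s\,v,s)\,dv .
$$
As $y(x,s)$ is a critical point of $\Phi$, we have $\partial_x\Phi_*=i\xi$ and $\partial_s\Phi_*=-\xi^2$.

Assume now that $|y\xi|\ge\Lambda\ge1$ for all $x$. Then $|y|^2\ge c\Lambda s$, and so $\sqrt s\,|\mu_x|\le C\Lambda^{-1/2}$. The integrand of $B$ is bounded by $Ce^{-v^2/8}$. Freezing $\mu$ at $(x,s)$ gives
$$
B=2\sqrt{\pi\mu(x,s)}+O(\Lambda^{-1/2}).
$$
For large $\Lambda$ it follows that $|B|\ge1$. By symmetry $B(0,s)$ is real, and so it is positive.

Finally, $y$ is Lipschitz in $x$ and $|y|\ge c\sqrt s$. Hence
$$
|y(x,s)|\le C(1+|w|)\,|y(x+\sqrt s\,w,s)|.
$$
By (4.1), the $x$-derivative of $\mu(x+\sqrt s\,w,s)$ is at most $C(1+|w|)/|y(x,s)|$ in absolute value, and its $s$-derivative is at most $C(1+|w|)/s$. Differentiating under the integral gives $|B_x|\le C/|y|$ and $|B_s|\le C/s$. This proves (2.3). $\Box$
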